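\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}

\begin{document}
\title{A Short Proof that PROPm Allocations of Indivisible Goods\\ Exist for Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit proportionality up to the maximin item (PROPm), a fairness notion for indivisible goods. Baklanov, Garimidi, Gkatzelis, and Schoepflin introduced it and proved, by a long case analysis, that it can be achieved for up to five agents with non-negative additive valuations. Later proofs cover any number of such agents, using a recursive decomposition or Hall's theorem. We prove the statement for any number of such agents with one greedy rule and one invariant, using no earlier result. For $n$ agents and $m$ goods, the rule takes $O(n^2m)$ arithmetic operations. A variant of it gives an analogous guarantee for monotone subadditive valuations.
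\end{abstract}

\section{Introduction}

A basic task in fair division is to share a set $M$ of indivisible goods among $n$ agents who disagree about what the goods are worth. In the standard model, preferences are \emph{additive}: agent $i$ assigns a value $v_{ij}\geq 0$ to each good $j$, and she evaluates a bundle by adding up the values of its goods. An allocation is \emph{proportional} \cite{Steinhaus} if each agent obtains at least $1/n$ of her value for $M$. Two agents competing for one good already show that this is too much to ask.

The usual remedy is to let an agent fall short of her proportional share by the value of one good that she did not receive. Everything then depends on which good is used. If it is her most valuable missing good, we get PROP1, which can always be achieved \cite{CFS}. If it is her least valuable missing good, we get PROPx, which cannot \cite{Moulin,AMS}. Baklanov et al.\ \cite{BGGS1} proposed an intermediate choice: the agent finds the good she values least in each of the other bundles, and uses the best of these. They named the resulting notion \emph{proportionality up to the maximin item} (PROPm). Their main theorem is that PROPm allocations exist for up to five agents with additive valuations.

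The apparent obstacle is that an agent's satisfaction depends on how the goods she does not receive are grouped. For this reason, greedy methods were regarded in \cite{BGGS1} as unsuitable. In this paper we show that a greedy method does work, for any number of agents with additive valuations, and that its analysis takes only a few lines.

\section{Additional Related Work}

The proof in \cite{BGGS1} has one agent cut the goods into ``close-to-proportional'' bundles, which are NP-hard to find, and then branches on how the others value unions of these bundles. Building on the results for two and three agents, it treats four cases for $n=4$ and ten for $n=5$.

We know of two proofs for all $n$, and they are the closest work to ours. Both give polynomial time algorithms. In the first, Baklanov et al.\ \cite{BGGS2} remove the large goods, let one agent cut the sorted list of goods into bundles, and recurse on a family of subproblems. They build this family through three kinds of updates, guided by reachability in an auxiliary graph. In the second, Kobayashi and Mahara \cite{KM} obtain the stronger notion PROPavg, in which the least values in the other $n-1$ bundles are averaged. They start from a partial allocation that is envy-free up to any good (EFx) \cite{CKMS}, or from a recursive solution. They then use Hall's theorem to move goods until $n-1$ agents can be matched to bundles whichever bundle the last agent takes. Complete EFx allocations are also PROPm, but their existence for additive valuations, proved for three agents \cite{CGM} and recently announced for four \cite{EFX4}, is open in general.

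Our procedure borrows two known ideas. Serving one agent at a time with a piece that is only just acceptable to someone is the principle behind the last diminisher method of Banach and Knaster \cite{Steinhaus} and the moving knife of Dubins and Spanier \cite{DS}. Discrete versions of it give other relaxations of proportionality \cite{Suksompong,SS}. Taking the piece to be inclusion-minimal with respect to all agents at once is the ``minimal envied subset'' technique of Chaudhury et al.\ \cite{CKMS}. Minimal bundles were also used for exact proportionality by Brams, Kilgour, and Klamler \cite{BKK}. Recently, Li, Sun, and Wang \cite{LSW} used them for PROPm in a different model, where each good must go to one of two designated agents. As we do, they find a minimal bundle by a single scan and bound its excess value by its least valuable good.

Beyond additive valuations, Andersen et al.\ \cite{ACIS} compute PROP1 allocations for subadditive valuations, even non-monotone ones. Garg and Sharma \cite{GS} compare many fairness notions, including a modified form of PROPm. We use the original definition from \cite{BGGS1}.

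\section{Our Results}

Our main contribution is a short proof that PROPm allocations exist for any number of agents with non-negative additive valuations (Theorem~\ref{thm:main}). The case $n\leq 5$ is the main theorem of \cite{BGGS1}. The statement for all $n$ is due to \cite{BGGS2}, so what is new is the proof.

The ingredient that we have not found in earlier work is a running \emph{credit}. Each waiting agent lowers her demand by her maximin value over the bundles handed out so far. A minimal acceptable bundle may be worth more to her than one proportional share, but the excess is at most the increase in her credit. Hence her value for the remaining goods, plus her credit, drops by at most one share per round. The proof needs no preprocessing, subproblems, auxiliary graphs, or matchings, and no bundle is changed after it is handed out.

Sections~\ref{sec:obs} and~\ref{sec:main} contain the whole argument. Section~\ref{sec:ext}, which is not needed for it, extends the procedure to monotone valuations, with the min-max share in place of the proportional share. For monotone subadditive valuations, this implies the guarantee for the proportional share as well.

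\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents and $M$ a set of $m$ goods. Except in Section~\ref{sec:ext}, valuations are additive: $v_i(S)=\sum_{j\in S}v_{ij}$, with all $v_{ij}\geq 0$. We write $p_i=v_i(M)/n$ for the proportional share of agent $i$. For a non-empty bundle $S$, let $m_i(S)=\min_{j\in S}v_{ij}$. We set $m_i(\emptyset)=0$, so an empty bundle never helps to satisfy anyone.

An \emph{allocation} $X=(X_1,\dots,X_n)$ is a partition of all of $M$ into $n$ possibly empty bundles. Let $d_i(X)=\max_{i'\neq i}m_i(X_{i'})$, where a maximum over no terms is $0$. Agent $i$ is \emph{PROPm satisfied} if
\[ v_i(X_i)+d_i(X)\geq p_i, \]
and $X$ is \emph{PROPm} if this holds for every agent.

We will hand out bundles one at a time. At any moment, $R$ denotes the set of remaining goods, and an agent is \emph{waiting} if she has not yet been given a bundle. The \emph{credit} $c_i$ of a waiting agent $i$ is the maximum of $m_i(B)$ over the bundles $B$ handed out so far; initially $c_i=0$. She \emph{accepts} a bundle $S\subseteq R$ if
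\[ v_i(S)+c_i\geq p_i, \]
and she \emph{rejects} it otherwise. A \emph{minimal accepted bundle} is a set $S\subseteq R$, possibly empty, such that some waiting agent accepts $S$ and every waiting agent rejects every proper subset of $S$. Since $R$ is finite, such a bundle exists whenever some waiting agent accepts $R$.

\section{Initial Observations}\label{sec:obs}

We need one observation about the agent who takes a bundle and one about the agents who keep waiting.

\begin{observation}\label{obs:safe}
An agent who is given a bundle that she accepts is PROPm satisfied, however the remaining goods are divided among the other waiting agents.
\end{observation}
\begin{proof}
The bundles that determine her credit $c_i$ belong to other agents in the final allocation $X$. Hence $d_i(X)\geq c_i$.
\end{proof}

\begin{observation}\label{obs:min}
Let $S$ be a minimal accepted bundle, let $i$ be any waiting agent, and let $c_i'=\max\{c_i,m_i(S)\}$. Then $v_i(S)\leq p_i+(c_i'-c_i)$.
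\end{observation}
\begin{proof}
If $S$ is empty, the left side is $0$ and the right side is $p_i\geq0$. Otherwise, agent $i$ rejects the set obtained from $S$ by deleting a good that she values least, so $v_i(S)-m_i(S)+c_i<p_i$. The claim follows because $m_i(S)\leq c_i'$.
\end{proof}

\section{PROPm Allocations for $n$-Agent Instances}\label{sec:main}

The procedure is as follows.
\begin{quote}
\emph{While at least two agents are waiting, choose any minimal accepted bundle and give it to a waiting agent who accepts it. Give all the remaining goods to the last agent.}
\end{quote}

\begin{theorem}\label{thm:main}
For any number of agents with non-negative additive valuations, the procedure is well defined and returns a PROPm allocation.
\end{theorem}
\begin{proof}
We show that when $k\geq 1$ agents are waiting, every waiting agent $i$ has
\begin{equation}\label{eq:inv}
v_i(R)+c_i\geq k\,p_i.
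\end{equation}
At the start, $k=n$ and equality holds. Suppose that \eqref{eq:inv} holds for some $k\geq 2$. Then the waiting agents accept $R$, so there is a minimal accepted bundle $S$ to hand out. An agent $i$ who is still waiting afterwards has credit $c_i'=\max\{c_i,m_i(S)\}$, and Observation~\ref{obs:min} gives
\[
v_i(R\setminus S)+c_i' \;=\; v_i(R)-v_i(S)+c_i' \;\geq\; v_i(R)+c_i-p_i \;\geq\; (k-1)\,p_i .
\]
So \eqref{eq:inv} is preserved. For $k=1$, it says that the last agent accepts $R$. Thus all goods are allocated and every agent is given a bundle that she accepts. By Observation~\ref{obs:safe}, the allocation is PROPm.
\end{proof}

\paragraph{Running time.}
To find a minimal accepted bundle, start with $S=R$ and scan the goods once, deleting $j$ whenever some waiting agent accepts $S\setminus\{j\}$. The final set $S^*$ is accepted by some waiting agent. Suppose that a waiting agent accepts some $T\subsetneq S^*$, and take $j\in S^*\setminus T$. When $j$ was scanned, the set $S\setminus\{j\}$ contained $T$ and was therefore accepted. So $j$ was deleted, a contradiction. If we keep the values $v_i(S)$ up to date, each scan takes $O(nm)$ arithmetic operations and comparisons, for a total of $O(n^2m)$.

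\paragraph{An example.}
Take three identical agents and goods of values $3,3,3,3,1$, an instance with no PROPx allocation \cite{AMS}. Here $p_i=13/3$. The procedure first hands out $\{3,3\}$, which raises the credits to $3$. It then hands out $\{3\}$ and leaves $\{3,1\}$ to the last agent.

The example also shows why we use both credits and minimality. Without credits, the first two bundles are $\{3,3\}$ and $\{3,3\}$, and the last agent has $v_i(X_i)+d_i(X)=4<13/3$. With credits, but with an ordinary moving knife over the order $1,3,3,3,3$, the first two bundles are $\{1,3,3\}$ and $\{3,3\}$, and the last agent has $v_i(X_i)+d_i(X)=3<13/3$.

\section{Extensions to Non-Additive Valuations}\label{sec:ext}

We now assume only that each $v_i$ is \emph{monotone}: $v_i(\emptyset)=0$, and $v_i(S)\leq v_i(T)$ whenever $S\subseteq T$. The \emph{min-max share} of agent $i$ \cite{BL} is
\[ \mu_i=\min_{(P_1,\dots,P_n)}\ \max_{1\leq \ell\leq n} v_i(P_\ell), \]
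where the minimum is over all partitions of $M$ into $n$ possibly empty parts.

\begin{theorem}\label{thm:monotone}
Suppose that the valuations are monotone, and fix a target $\tau_i\leq\mu_i$ for each agent $i$. There is an allocation $X$ in which every agent $i$ satisfies at least one of the following:
\begin{itemize}
\item $v_i(X_i)\geq\tau_i$;
\item some other agent's bundle $B$ is non-empty and has $v_i(X_i\cup\{j\})\geq\tau_i$ for all $j\in B$.
\end{itemize}
Given the targets, such an allocation can be found with $O(n^2m^2)$ value queries.
\end{theorem}
\begin{proof}
We run the same procedure with a new meaning of acceptance. A waiting agent $i$ accepts $T\subseteq R$ if $v_i(T)\geq\tau_i$, or if some non-empty bundle $B$ already handed out has $v_i(T\cup\{j\})\geq\tau_i$ for all $j\in B$. An agent who is given a bundle that she accepts satisfies the conclusion. It therefore suffices to show that every waiting agent always accepts $R$.

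Fix an agent $i$, and call a set \emph{small} if she values it below $\tau_i$. We claim that if $i$ is waiting after $t$ rounds and rejects $T\subseteq R$, then $(M\setminus R)\cup T$ can be partitioned into at most $t+1$ small sets.

For $t=0$, this holds because $R=M$ and $T$ is small. Now suppose that round $t+1$ hands out $S\subseteq R$, and that $i$ is still waiting and rejects $T\subseteq R\setminus S$. If $S$ is empty, the round changed neither $R$ nor the sets that $i$ accepts, so the induction hypothesis applies directly. Otherwise, since she rejects $T$, there is a good $j\in S$ such that $T\cup\{j\}$ is small. By the minimality of $S$, she rejected $S\setminus\{j\}$ before the round. Hence $(M\setminus R)\cup(S\setminus\{j\})$ can be partitioned into at most $t+1$ small sets. Adding the part $T\cup\{j\}$ gives a partition of $(M\setminus R)\cup S\cup T$ into at most $t+2$ small sets, which proves the claim.

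If $i$ rejected $R$ after $t\leq n-1$ rounds, the claim would partition $M$ into at most $n$ small sets. The empty set would be small too, by monotonicity, so we could pad this partition to exactly $n$ small parts. This contradicts $\tau_i\leq\mu_i$.

Finally, by monotonicity, an agent who accepts a set also accepts its supersets within $R$, so the scan from Section~\ref{sec:main} still applies. It makes $O(n^2m)$ acceptance tests in total, and each uses at most $m+1$ value queries.
\end{proof}

Suppose that the valuations are also \emph{subadditive}, that is, $v_i(S\cup T)\leq v_i(S)+v_i(T)$ for all $S$ and $T$. Then $\mu_i\geq v_i(M)/n$, so we may take $\tau_i=v_i(M)/n$. Moreover, $v_i(X_i\cup\{j\})\leq v_i(X_i)+v_i(\{j\})$. Hence, for monotone subadditive valuations, the allocation of Theorem~\ref{thm:monotone} satisfies the PROPm inequality with $v_{ij}$ read as $v_i(\{j\})$.

\section{Conclusion}

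For additive valuations over goods, PROPm allocations can be built greedily: we hand out minimal accepted bundles and let each waiting agent count the maximin good that is already in place.

The procedure does not recover the stronger PROPavg guarantee of \cite{KM}. In an example from that paper, three identical agents share goods of values $10,7,7,6$. Our procedure may return the bundles $\{10\}$, $\emptyset$, and $\{7,7,6\}$. This allocation is PROPm, but it is not PROPavg because $(10+6)/2<10$. It would be interesting to find an equally short proof for PROPavg. We also do not address the existence of the still stronger average-EFx allocations, a question raised in \cite{BGGS1}.

\end{document}
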